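# A Tight Bound for Oblivious Routing of Independent Demands to Few Sinks in Undirected Unit-Capacity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Kleinberg, Leighton and Räcke studied oblivious routing in undirected graphs when the demands are independent and their distribution is known. They proved lower bounds on the competitive ratio of $\Omega(\log n/\log\log n)$ in general and $\Omega(\sqrt{\log n})$ for a single sink.

We show that every undirected unit-capacity graph with $n$ nodes and $k$ sinks has, for every such distribution, an oblivious routing scheme with competitive ratio $O(\sqrt{\log n}+\log k)$ with high probability. Every node may be a source, and the routes do not depend on the realized demands. In particular, the single-sink lower bound is tight. Our proof establishes the existence of the scheme and gives no running time bound.

We also prove a lower bound in terms of $k$. For failure probability $1/n$, the two bounds show that the optimal ratio is $\Theta(\sqrt{\log n})$ exactly when $\log k=O(\sqrt{\log n})$. For larger $k$ they differ by a factor of $O(\log\log k)$.

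## 1 Introduction

An oblivious routing scheme fixes a flow for each source-sink pair before the traffic is known. Its competitive ratio compares the resulting congestion with that of the best routing for the actual traffic. Against adversarial demands in undirected graphs, the optimal ratio is $\Theta(\log n)$, even with only one sink [11, 14].

When the demands are independent and their distribution is known, one may hope to do better. Hajiaghayi, Kleinberg, Leighton and Räcke [12] showed that a constant ratio is still impossible. Their bound is $\Omega(\log n/\log\log n)$ for general demands, but only $\Omega(\sqrt{\log n})$ for a single sink. This paper shows that the difference is real, and determines how many sinks are needed before the ratio rises above $\sqrt{\log n}$.

**1.1 Related Work.** The random demand model is due to Hajiaghayi, Kim, Leighton and Räcke [10], who obtained ratio $O(\log^2 n)$ with high probability in directed graphs. Their schemes are *demand-dependent*: the route of a pair may depend on that pair's own demand. The lower bounds of [12] hold with high probability, for uniform capacities, even against such schemes. The best published upper bound that we know for undirected graphs in this model, also for one sink, is Räcke's worst-case bound of $O(\log n)$ [14].

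Charikar et al. [3] and Englert et al. [4] obtain ratio $O(\log k)$ when *both* ends of every demand belong to a set of $k$ terminals. We restrict only the sinks, so their result gives $O(\log n)$ in our setting.

We use several known techniques. The passage from edge lengths to congestion is from Räcke [14] and Andersen and Feige [1]. The random partitions are those of [2, 5], with centers restricted to a subset as in [9]. Lemma 3.3 adapts the staged aggregation of Guha, Meyerson and Munagala [8], using filtering [13] and a moat argument [6]. Our lower bound carries the nested, randomly activated commodities of [12] over to diamond graphs (see, e.g., [7]).

**1.2 Our Results.** Suppose that all capacities are at least 1 and sum to $U$. Theorem 2.1 gives a scheme with ratio
$$O\big(\sqrt{\log(U/\delta)}+\log k\big)$$
with probability at least $1-\delta$. The scheme is not demand-dependent, and independence is needed only between different sources.

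For polynomially bounded capacities and $\delta=1/\mathrm{poly}(n)$, this matches the single-sink bound of [12]. It also shows that any such instance attaining their multicommodity bound must have $n^{\Omega(1/\log\log n)}$ sinks.

Let $\alpha(n,k)$ be the best ratio that can be guaranteed with probability $1-1/n$ on all simple undirected unit-capacity graphs with at most $n$ nodes, at most $k\le n$ sinks, and independent demands. Theorems 2.1 and 5.1 give
$$\Omega\left(\sqrt{\log n}+\frac{\log k}{\log(2+\log k/\sqrt{\log n})}\right)\le\alpha(n,k)\le O\big(\sqrt{\log n}+\log k\big),$$
whether or not demand-dependence is allowed. Hence $\alpha(n,k)=\Theta(\sqrt{\log n})$ if and only if $\log k=O(\sqrt{\log n})$. Our lower bound produces a large ratio with probability greater than $1/n$. This is what $\alpha$ requires, but it is a weaker probability guarantee than that of [12].

The scheme spreads the flow of each source over more and more capacity. Some of this spreading is cheap for every demand matrix. The rest is arranged so that flow which is still concentrated has very small expected load. Balancing these two parts produces the square root.

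**1.3 Basic Definitions.** Let $G=(V,E)$ be connected and undirected, with $n$ nodes, capacities $c(e)\ge1$, and $U=\sum_e c(e)$. Let $Q\subseteq V$ be a set of $k$ sinks. A demand matrix has entries $D_{vq}\ge0$ for $v\in V$ and $q\in Q\setminus\{v\}$. Its optimal fractional congestion is $\mathrm C_{\rm opt}(D)$. We write $\log$ for $\log_2$.

The *load* of a randomly chosen walk is the vector of expected numbers of traversals of the edges. Vectors are compared coordinatewise. A *scheme* gives each pair a random $v$–$q$ walk, with load $f_{vq}$; removing cycles only decreases this load. Its congestion is
$$\mathrm C_{\rm obl}(D)=\max_e\sum_{v,q}D_{vq}f_{vq}(e)/c(e).$$

Let $\mathrm{cut}(X)$ be the capacity leaving $X$. For $A\subseteq V\setminus Q$ put
$$\kappa(A)=\min\{\mathrm{cut}(X):A\subseteq X\subseteq V\setminus Q\},$$
and put $\kappa(A)=\infty$ if $A$ meets $Q$. Let $T_W=\{v:\kappa(v)\ge W\}$, a superset of $Q$.

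A nonnegative vector $y$ on $V\setminus Q$ is a *feasible supply* if $y(A)\le\kappa(A)$ for all $A$. By the max-flow min-cut theorem, this means that $y$ can be routed to the set $Q$ with load at most $c$. If $\mathrm C_{\rm opt}(D)\le1$, the row sums of $D$ outside $Q$ form a feasible supply.

A distribution $z$ on $V$ is *$W$-spread* if the restriction of $Wz$ to $V\setminus Q$ is feasible. Equivalently, some random path from $z$ to $Q$ has load at most $c/W$. Every distribution on $T_W$ is $W$-spread. Every nonempty $A\subseteq V\setminus Q$ supports a $\kappa(A)$-spread distribution, given by the starting points of a maximum flow to $Q$.

Given lengths $\ell$, the *cost* of a load vector $u$ is $\ell\cdot u$, and $\mathrm{vol}(\ell)=\ell\cdot c$. For positive lengths we regard edges as intervals, so balls may contain parts of edges. The volume $\mathrm{vol}(\Omega)$ of a set of points is its length weighted by capacity. For any nonempty node set $Y$, it equals the integral over $x$ of the total capacity of the points of $\Omega$ at distance $x$ from $Y$. Here a point has the capacity of its edge.

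## 2 The upper bound

**THEOREM 2.1.** *Let the rows of $D$ be independent with known distributions, and let $0<\delta\le1/2$. There is a scheme such that, with probability at least $1-\delta$,*
$$\mathrm C_{\rm obl}(D)\le O\big(\sqrt{\log(U/\delta)}+\log k\big)\,\mathrm C_{\rm opt}(D).$$

Throughout the proof, let
$$\lambda=\max\{100,\sqrt{\ln(2U/\delta)}\},\qquad L=\lceil\lambda+\log k\rceil,\qquad J=\lceil3\log\lambda\rceil,$$
$$\varepsilon_j=\lambda^{-3(J-j)}\exp(-\lambda2^{-j/2})\qquad(0\le j<J).$$

Fix a feasible supply $\mu$. A scheme has *budget* $g\in\mathbb R_{\ge0}^E$ if $f_{vq}\le b_{vq}+\sum_{j=0}^Ja_v^j$ for nonnegative vectors that satisfy the following conditions. We require $a_v^j=0$ for $v\in Q$, and in (B2) and (B3) the node $v$ ranges over $V\setminus Q$.

- **(B1)** $\sum_{v,q}D_{vq}b_{vq}\le Lg$ whenever $\mathrm C_{\rm opt}(D)\le1$.
- **(B2)** For $j<J$, we have $\kappa(v)a_v^j\le32\cdot2^{-j}c$ and $\sum_v\mu_va_v^j\le\varepsilon_jg$.
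- **(B3)** We have $\kappa(v)a_v^J\le g/\lambda$ and $\sum_v\mu_va_v^J\le Lg$.

**LEMMA 2.1.** *There is an absolute constant $C$ such that, for every feasible supply $\mu$, some scheme has budget $Cc$.*

Sections 3 and 4 prove this lemma. We first deduce the theorem.

*Proof of Theorem 2.1.* Choose $\tau\ge0$ with
$$\Pr[\mathrm C_{\rm opt}<\tau]\le\delta/2\le\Pr[\mathrm C_{\rm opt}\le\tau],$$
and let $\mathcal E$ be the event $\mathrm C_{\rm opt}\le\tau$. For $v\notin Q$ put $Y_v=\sum_qD_{vq}$ and $X_v=\min\{Y_v/\tau,\kappa(v)\}$, where $0/0=0$ and $y/0=\infty$ for $y>0$. The $X_v$ are independent, and on $\mathcal E$ they form a feasible supply. Since $Y_v\le\mathrm C_{\rm opt}\kappa(v)$ always holds,
$$Y_v\le\mathrm C_{\rm opt}X_v\quad\text{whenever }\mathrm C_{\rm opt}\ge\tau.\tag{2.1}$$

Let $Z$ be a sum of independent variables in $[0,\omega]$. Convexity and Jensen's inequality give
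$$\Pr[\mathcal E]\,e^{-\mathbf E[Z\mid\mathcal E]/\omega}\le\mathbf Ee^{-Z/\omega}\le e^{-\mathbf EZ/(2\omega)},$$
and therefore
$$\mathbf EZ\le2\mathbf E[Z\mid\mathcal E]+2\lambda^2\omega.\tag{2.2}$$
For $t>0$ we also have $\mathbf Ee^{tZ/\omega}\le\exp((e^t-1)\mathbf EZ/\omega)$. Since $e^t-1\le te^t$,
$$\Pr[Z>e^t\mathbf EZ+2\lambda^2\omega/t]\le e^{-2\lambda^2}.\tag{2.3}$$

Applying (2.2) to $X(A)$ with $\omega=\kappa(A)$ yields $\mathbf EX(A)\le4\lambda^2\kappa(A)$. Thus
$$\mu=\tfrac12\mathbf E[X\mid\mathcal E]+\mathbf EX/(8\lambda^2)$$
is feasible. Take the scheme of Lemma 2.1 for this $\mu$. Fix an edge $e$ and put $Z_j=\sum_vX_va_v^j(e)/c(e)$.

For $j<J$, take $\omega=32\cdot2^{-j}$ and $t=\lambda2^{-j/2}$. By (B2), $\mathbf EZ_j\le8C\lambda^2\varepsilon_j\le8Ce^{-t}/\lambda$. Except with probability $e^{-2\lambda^2}$, we obtain
$$Z_j\le8C/\lambda+64\lambda2^{-j/2}.$$
These bounds sum to $O(\lambda)$.

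For $j=J$, take $\omega=C/\lambda$. By (B3), $\mathbf E[Z_J\mid\mathcal E]\le2CL$. Then (2.2), followed by (2.3) with $t=1$, gives $Z_J=O(L)$ with the same failure probability.

The total failure probability over all edges and all $j$ is at most $U(J+1)e^{-2\lambda^2}\le\delta/2$. Outside these failures and the event $\mathrm C_{\rm opt}<\tau$, (B1) and (2.1) give $\mathrm C_{\rm obl}=O(L)\,\mathrm C_{\rm opt}$. $\square$

## 3 Spreading the flow of a source

We need two ways to move a source to a well-spread distribution. The first, Lemma 3.2, serves sources close to a highly connected node. The second, Lemma 3.3, gathers the remaining sources into groups.

We begin by showing that small individual loads and small total load can be achieved together.

**LEMMA 3.1.** *Let $Q\subseteq Z\subseteq V$. For finitely many $i$, let $z_i$ be $W_i$-spread and let $m_i\ge0$. Suppose that $\sum_im_iz_i$ can be routed to $Z$ with load at most $c$. Then there are random walks from $z_i$ to $Z$ whose loads satisfy $f_i\le4c/W_i$ and $\sum_im_if_i\le5c$.*

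*Proof.* Take a random simple path from $z_i$ to $Z$ with load at most $c/W_i$. Regard each edge as two arcs, each with the capacity of the edge. When a path is about to traverse arc $a$, stop it independently with probability $p_a$. Let $A_a(p)$ be the total mass that arrives at $a$, with path $i$ weighted by $m_i$.

The map
$$p\mapsto\big(1-c(a)/\max\{A_a(p),c(a)\}\big)_a$$
is continuous from the unit cube to itself. Take a Brouwer fixed point. At this point at most $c(a)$ mass traverses each arc, and $p_a>0$ implies $A_a>c(a)$.

Let $\nu$ be the weighted measure of all stopped prefixes, each labeled by its stopping arc. Its load is at most $2c$, and its starting points are dominated by $\sum_im_iz_i$. A path stopped at $a$ now samples a prefix from $\nu$ conditioned on label $a$. It follows that prefix backwards, and then follows the assumed routing to $Z$. If prefixes are drawn with measure $\nu$, these continuations have total load at most $3c$.

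Path $i$ stops at $a$ with probability at most $p_ac(a)/W_i\le p_aA_a/W_i$. Hence it draws prefixes with measure at most $\nu/W_i$, and $f_i\le(1+3)c/W_i$. All paths together, with their weights, draw prefixes with measure exactly $\nu$. Their total load is at most $2c+3c$. $\square$

**LEMMA 3.2.** *For all positive lengths $\ell_0$ there are lengths $\ell\ge\ell_0$, with $\mathrm{vol}(\ell)\le2\mathrm{vol}(\ell_0)$, that have the following property. For every $Z\in\{T_1,T_2,T_4,\dots\}$, every $W>0$ and every $W$-spread $z$, some random path from $z$ to $Z$ has load at most $4c/W$ and expected $\ell$-length at most*
$$20\lambda^2\,\mathbf E_{v\sim z}\mathrm{dist}_\ell(v,Z).$$

*Proof.* For lengths $x$, let $F_x(z,W,Z)$ be the least expected length of a random path from $z$ to $Z$ with load at most $4c/W$. This is continuous in $x$.

Fix $x$, $Z$ and finitely many pairs $(z_i,W_i)$. Consider the linear program that maximizes $\sum_im_iF_x(z_i,W_i,Z)$ over all $m\ge0$ for which $\sum_im_iz_i$ can be routed to $Z$ with load at most $c$. By Lemma 3.1, its value is at most $5\mathrm{vol}(x)$. Its dual therefore provides lengths $x^Z\ge0$ with
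$$\mathrm{vol}(x^Z)\le5\mathrm{vol}(x),\qquad F_x(z_i,W_i,Z)\le\mathbf E_{v\sim z_i}\mathrm{dist}_{x^Z}(v,Z)\quad\text{for all }i.$$
By compactness, a single $x^Z$ works for all pairs $(z,W)$.

Let $\mathcal K=\{x\ge\ell_0:\mathrm{vol}(x)\le2\mathrm{vol}(\ell_0)\}$. For $x\in\mathcal K$, let $\Gamma(x)$ consist of those $y\in\mathcal K$ with
$$F_x(z,W,Z)\le20\lambda^2\,\mathbf E_{v\sim z}\mathrm{dist}_y(v,Z)\quad\text{for all admissible }z,W,Z.$$
There are at most $\log U+2\le2\lambda^2$ distinct sets $Z$, so $\Gamma(x)$ contains $\ell_0+\sum_Zx^Z/(20\lambda^2)$. The set $\Gamma(x)$ is convex because distances are concave in the lengths. The graph of $\Gamma$ is closed by continuity. Kakutani's theorem gives $\ell\in\Gamma(\ell)$. $\square$

**LEMMA 3.3.** *Fix positive lengths, $d>0$, a set $A\subseteq T_d\setminus Q$, and $H,\gamma\ge1$. Let $\rho$ be a 1-Lipschitz function on $A$ with $0<\rho(v)\le\mathrm{dist}(v,Q)$. Suppose that each $v\in A$ has a designated exit node within distance $\gamma\rho(v)$. Let $\Omega$ be the union of the open balls $B(v,\rho(v))$.*

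*Then each $v\in A$ has a random walk that either ends at the exit of a fixed member of $A$, or ends in an $Hd$-spread distribution on $A$. There is a vector $u$ of cost $O(\gamma H^{1/4})\mathrm{vol}(\Omega)$ such that the loads $b_v$ of these walks satisfy $\sum_{v\in A}y_vb_v\le u$ for every feasible supply $y$.*

*Proof.* Add an abstract point $o$, and define a metric on $A\cup\{o\}$ by
$$\Delta(v,o)=\rho(v),\qquad\Delta(v,v')=\min\{\mathrm{dist}(v,v'),\rho(v)+\rho(v')\}.$$

**CLAIM 3.1.** *Let $Y\subseteq A$ have radii $\sigma_v\ge0$ with $\Delta(v,v')>4\sigma_v$ for all $v\in Y$ and all other $v'\in Y\cup\{o\}$. Suppose that, for each $v\in Y$, the set of nodes within distance $\sigma_v$ of $v$ has $\kappa\ge w$. Then $Y\cup\{o\}$ has a tour of $\Delta$-length at most $8\mathrm{vol}(\Omega)/w$.*

*Proof of Claim 3.1.* The shells with radii $\sigma_v$ and $2\sigma_v$ around the nodes $v\in Y$ are disjoint and lie in $\Omega$. Each has volume at least $w\sigma_v$. Hence $\sum_v\sigma_v\le\mathrm{vol}(\Omega)/w$.

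For $x>0$, join points of $Y\cup\{o\}$ at $\Delta$-distance at most $x$. The weight of a minimum spanning tree is the integral over $x$ of the number of components that avoid $o$. Components in which every member has $\sigma_v\ge x/2$ contribute at most $2\sum_v\sigma_v$.

For any other component avoiding $o$, consider the points of $G$ at distance $x/2$ from it. They lie in $\Omega$, since all members have $\rho(v)>x$. They separate a set with $\kappa\ge w$ from $Q$, so their capacity is at least $w$. They are farther than $x/2$ from all other members of $Y$. Thus different components give disjoint parts of the level set $\mathrm{dist}(\cdot,Y)=x/2$, and these components contribute at most $2\mathrm{vol}(\Omega)/w$. Doubling the tree proves the claim. $\square$

We now move and merge *groups*, which are subsets of $A$. Initially each node is a group at its own position. Moving a group $X$ a $\Delta$-distance $x$ is charged $\kappa(X)x$. A move between nodes with $\Delta<\mathrm{dist}$ goes through $o$; other moves between nodes follow shortest paths of $G$. A group that reaches $o$ is *finished*, and in $G$ it goes to the exit of its last position. The other groups are *live*. Let $\mathrm{ch}(X)$ be the total charge of $X$ and of all groups merged into it.

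For a live group $X$, choose a $\kappa(X)$-spread distribution $z_X$ on $X$. Every subset $X'\subseteq X$ satisfies
$$\kappa(X)z_X(X')\le\kappa(X').\tag{3.1}$$
So a member drawn from $z_X$ has traveled expected distance at most $\mathrm{ch}(X)/\kappa(X)$. Put $\sigma_X=2\mathrm{ch}(X)/\kappa(X)$. By Markov's inequality, the nodes within $\sigma_X$ of the position of $X$ carry at least half of $z_X$. They therefore have $\kappa\ge\kappa(X)/2$.

Let $B=H^{1/4}$. We perform four rounds, and after round $i$ every live group has $\kappa\ge dB^i$. Only live groups with $\kappa<dB^i$ take part in round $i$, which has two phases.

1. Process these groups by increasing $\sigma_X$. If $o$ or an already selected position is within $\Delta$-distance $4\sigma_X$, move $X$ there. This is charged at most $8\mathrm{ch}(X)$. Otherwise select the position of $X$, with radius $\sigma_X$.
2. Apply Claim 3.1 to the selected positions, with $w=dB^{i-1}/2$. Follow the tour from $o$, merging the waiting groups one at a time into a carried group. Whenever its $\kappa$ reaches $dB^i$, leave it where it is. After leaving a group or visiting $o$, start with an empty group. The charge is at most $dB^i$ times the tour length, hence at most $16B\,\mathrm{vol}(\Omega)$.

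A round multiplies the total charge by at most 9 and adds at most $16B\,\mathrm{vol}(\Omega)$. The final charge is therefore $O(B)\mathrm{vol}(\Omega)$.

Each source follows the moves of its groups. If its final group $X$ is live, it then draws a member from $z_X$ and retraces that member's moves backwards. It ends in $z_X$, which is $Hd$-spread.

A feasible supply sends at most $\kappa(X')$ forwards over a move of a group $X'$. By (3.1), it also sends at most $\kappa(X')$ backwards. Define $u$ by placing $2\kappa(X')$ on the path of every move. Its cost is at most $2\gamma$ times the total charge. $\square$

## 4 The routing scheme

We prove Lemma 2.1 through the following statement about lengths.

**LEMMA 4.1.** *For every feasible supply $\mu$ and all positive lengths $\ell_0$, some scheme has a budget $g$ with $\ell_0\cdot g\le C'\mathrm{vol}(\ell_0)$, where $C'$ is an absolute constant.*

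*Proof of Lemma 2.1.* The attainable budgets form a convex set, since schemes can be mixed. Suppose that this set misses the open set $\{g:g<2C'c\}$. Separation gives a nonzero $\ell_0\ge0$ with $\ell_0\cdot g\ge2C'\mathrm{vol}(\ell_0)$ for every budget $g$. Increasing all coordinates of $\ell_0$ slightly contradicts Lemma 4.1. $\square$

*Proof of Lemma 4.1.* Take $\ell$ from Lemma 3.2. All distances and costs refer to $\ell$, and $\mathrm{vol}=\mathrm{vol}(\ell)$. It suffices to find a budget of cost $O(\mathrm{vol})$.

We use the random hierarchies of Appendix A. For a set $N$ of centers, the map $\pi^N_t$ assigns each point a center within distance $2^{t+1}$, or is undefined there. It is defined at all points within $2^t$ of $N$.

**Light and heavy sources.** For $v\notin Q$, define a power of two $d=d(v)$ and an integer $s=s(v)$ by
$$d\le\kappa(v)<2d,\qquad2^s\le\mathrm{dist}(v,Q)<2^{s+1}.$$
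There are at most $2\lambda^2$ values of $d$. Put $\theta=\mathrm{vol}/(k^2L\lambda^3)$. Call $v$, and the pair $(d,s)$, *light* if $d2^s\le\theta$ and *heavy* otherwise. Light sources will be cheap to transfer between sinks, while heavy sources can be covered by few centers.

For each heavy pair, choose a maximal set of its sources with mutual distances at least $2^{s-L-1}$. The open balls of radius $2^{s-L-2}$ around them are disjoint, and each has volume at least $d2^{s-L-2}$. Let $N$ consist of $Q$ and all chosen sources. Summing a geometric series over $s$ for each $d$ gives
$$|N|\le k+2\lambda^2\cdot2^{L+3}\mathrm{vol}/\theta,\qquad\text{so}\quad\log|N|=O(L).$$

**Cells and hubs.** Independently sample $\pi^Q$, $\pi^N$, $\pi^V$ and a uniform $i\in\{2,\dots,L+1\}$. Let $C_0$ be a sufficiently large constant power of two.

- For heavy $v$, put $t(v)=s-i$ and $r=r(v)=2^{t(v)}/C_0$. Both the *cell* and the *hub* of $v$ are $\pi^N_{t(v)}(v)$.
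- For light $v$, put $r=r(v)=2^{s-2}$ and $t(v)=\lceil\log(C_0Lr)\rceil$. Its cell is $\pi^Q_{t(v)}(v)$. Its hub is $\pi^Q_t(v)$ for the least $t$ at which this is defined.

All these values are defined, and $r\le2^{s-2}$ in both cases. Call $v$ *padded* if the map defining its cell is constant on the closed ball of radius $3r$ around $v$.

By Lemma A.1(a), a light source is unpadded with probability at most $6(1+\ln k)/(C_0L)$. By Lemma A.1(b), averaged over $i$, a heavy source is unpadded with probability at most $18(1+\ln|N|)/(C_0L)$. Choose $C_0$ so that both bounds are at most $1/2$.

For $1\le j\le J$ put $K_j=\lambda^3/\varepsilon_{j-1}$. Let $j(v)$ be the largest $j\in\{1,\dots,J\}$ with
$$\mathrm{dist}(v,T_{2^jd})\ge r/K_j,$$
or 0 if there is none. Two padded sources have the same *type* if they agree in $d(v)$, $s(v)$, $j(v)$ and their cell. They then also agree in $r$.

We describe an attempt to route from $v$ to $q$. It fails immediately if $v$ is unpadded. Otherwise let $A$ be the set of sources of the type of $v$. The attempt has four steps, of which only the last depends on $q$. Statements about spread distributions below are conditional on the hierarchies and on $i$.

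**Step 1: gathering.** If $j(v)=0$, stay at $v$. Otherwise put $j=j(v)$ and apply Lemma 3.3 to $A$, with $H=2^j$ and
$$\rho(w)=\tfrac14\min\{\mathrm{dist}(w,T_{2^jd}),r\}.$$
If $\mathrm{dist}(w,T_{2^jd})\le r$, the exit of $w$ is a nearest node of $T_{2^jd}$. Otherwise $w$ has a *direct exit*: the hub if the type is heavy, and a nearest sink if it is light. Thus $\gamma=O(1)$.

Fix $j$ and a point $x$. We count the types whose region $\Omega$ contains $x$. Since $\rho\le2^{s-4}$, the distance from $x$ to $Q$ leaves at most two values of $s$. Fix $s$ and whether the type is light or heavy. This determines $r$, and by padding $x$ determines the cell.

It remains to count values of $d$. Suppose that the balls of $w$ and $w'$ contain $x$ and that $d(w')\ge2^jd(w)$. Then $w'\in T_{2^jd(w)}$, so
$$4\rho(w)\le\mathrm{dist}(w,w')<\rho(w)+\rho(w'),$$
which gives $\rho(w')>3\rho(w)$. All radii lie in $[r/(4K_j),r/4]$. Hence at most $j(1+\log_3K_j)$ values of $d$ occur.

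Let $u_1$ be the sum of the vectors from Lemma 3.3 over all types. It bounds the load of Step 1 for every feasible supply. Since $\log K_j=O(\lambda2^{-j/2}+\log^2\lambda)$ and $2^J<2\lambda^3$,
$$\ell\cdot u_1\le O(\mathrm{vol})\sum_{j=1}^Jj2^{j/4}\big(\lambda2^{-j/2}+\log^2\lambda\big)=O(\lambda)\mathrm{vol}.\tag{4.1}$$

**Step 2: spreading.** This step is empty if $j(v)=J$. For $j(v)\le j<J$, the maximality of $j(v)$ gives
$$\mathrm{dist}(w,T_{2^{j+1}d})<\varepsilon_jr/\lambda^3\qquad(w\in A).$$
The sets $T_W$ shrink as $W$ grows. So if $j(v)<J$, no exit is direct, and the position after Step 1 is $2^{j(v)}d$-spread. For each such $j$, this position is within $2\varepsilon_jr/\lambda^3$ of $T_{2^{j+1}d}$.

For $j=j(v),\dots,J-1$, use Lemma 3.2 to move from the current $2^jd$-spread distribution to $T_{2^{j+1}d}$. Call this *stage $j$*. Its load is at most $4c/(2^jd)$.

Its expected length is at most $\varepsilon_jr$. Indeed, $\sum_{j'<j}\varepsilon_{j'}\le2\varepsilon_j/\lambda^3$, so by induction the expected length is at most
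$$20\lambda^2\big(2\varepsilon_jr/\lambda^3+2\varepsilon_jr/\lambda^3\big)\le\varepsilon_jr.\tag{4.2}$$
The attempt fails if the total length of Step 2 exceeds $r$. By Markov's inequality, this has probability less than $1/2$.

**Step 3: reaching the hub.** Suppose first that $v$ did not take a direct exit. Its position $y$ is $2^Jd$-spread before failures are discarded. If it has not failed, $y$ is within $2r$ of some $w\in A$.

Follow the hops of $y$ in $\pi^V$, starting at $y$, up to $x=\pi^V_t(y)$, where $2^t=r/4$. The clusters of $y$ on levels at most $t$ have diameter at most $r$. They lie within $3r$ of $w$, so they contain no sink. Consequently the attempt uses any given cluster $X$ with probability at most $\mathrm{cut}(X)/(2^Jd)$.

If $v$ is heavy, continue along a shortest path to $\pi^N_{t+\log(4C_0)}(x)$. This is the hub of $v$, because $w$ is padded. If $v$ is light, continue to a nearest sink of $x$, which is within $11r=44\cdot2^t$.

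A level-$t$ cluster $X$ is thus responsible for at most three fixed paths of length $O(2^t)$: its hop and these two continuations, when they exist and meet the stated length bounds. Place $\mathrm{cut}(X)$ on each. By Lemma A.1(c), the resulting vector has expected cost $O(\log n)\mathrm{vol}=O(\lambda^2)\mathrm{vol}$.

Now include the sources that took a direct exit. A heavy source is at its hub. A light source is at a sink within $O(2^s)$ of a member of $A$, and we send it along a shortest path to its hub. Members of $A$ share a cell, so $A$ has diameter $O(L2^s)$. The hub is a sink within $2\,\mathrm{dist}(v,Q)$ of $v$. This last path therefore joins two sinks at distance at most $C_1L2^s$, for a constant $C_1$.

For every light pair $(d,s)$, place $2^Jd$ on the chosen shortest path between any two sinks at distance at most $C_1L2^s$. The sum of $d2^s$ over light pairs is at most $4\lambda^2\theta$, so the cost is at most
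$$k^2\cdot2^J\cdot C_1L\cdot4\lambda^2\theta=O(\lambda^2)\mathrm{vol}.$$

Let $u_3$ be the sum of the two vectors constructed in this step. The load of $v$ in Step 3 is at most $u_3/(2^Jd)$, the length of the step is $O(L)\,\mathrm{dist}(v,Q)$, and
$$\mathbf E[\ell\cdot u_3]=O(\lambda^2)\mathrm{vol}.\tag{4.3}$$

**Step 4: reaching the destination.** Route from the hub to $q$ by Lemma A.1(d), using $\pi^N$ for heavy sources and $\pi^Q$ for light ones. That lemma requires $v$ and $q$ to lie in different clusters on all levels below that of the hub. For light $v$, this holds because $\pi^Q_t(v)$ is undefined there. For heavy $v$, sharing such a cluster would imply $\mathrm{dist}(v,q)\le4\cdot2^{s-3}$, which is false.

A source $v\in Q$ performs only this step. It uses $\pi^Q$, starting at a level so low that every sink is its own center. For all $D$ with $\mathrm C_{\rm opt}(D)\le1$, the load of Step 4 is bounded by a single vector $u_4$, and
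$$\mathbf E[\ell\cdot u_4]=O(L)\mathrm{vol}.\tag{4.4}$$

**The budget.** Every attempt succeeds with probability at least $1/4$. The scheme gives each pair the distribution of its attempt conditioned on success. This multiplies expected loads by at most 4.

Taking expectations over all random choices, define $b_{vq}$ as four times the load of Steps 1 and 4. For $j<J$, define $a_v^j$ as four times the load of stage $j$. Define $a_v^J$ as four times the load of Step 3. Since $\kappa(v)<2d$,
$$\kappa(v)a_v^j\le32\cdot2^{-j}c\quad(j<J),\qquad\kappa(v)a_v^J\le8\mathbf Eu_3/\lambda^3.$$
Therefore (B1)–(B3) hold with
$$g=\frac{4\mathbf E[u_1+u_4]}L+\frac{8\mathbf Eu_3}{\lambda^2}+\sum_v\mu_v\Big(\frac{a_v^J}L+\sum_{j<J}\frac{a_v^j}{\varepsilon_j}\Big).$$
The first two terms cost $O(\mathrm{vol})$ by (4.1), (4.3) and (4.4). For the last term, the calculation in (4.2) in fact bounds the expected length of stage $j$ by $80\varepsilon_jr/\lambda$. Since $J\le\lambda$ and $r\le\mathrm{dist}(v,Q)$, the vector in parentheses costs $O(\mathrm{dist}(v,Q))$. Feasibility of $\mu$ gives $\sum_v\mu_v\mathrm{dist}(v,Q)\le\mathrm{vol}$. Hence $\ell\cdot g=O(\mathrm{vol})$. $\square$

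## 5 Lower bounds in series-parallel graphs

We now show that the range of $k$ in which Theorem 2.1 gives $O(\sqrt{\log n})$ cannot be enlarged when $\delta=1/n$.

**THEOREM 5.1.** *For all sufficiently large $n$ and all $1\le k\le n$, there is a simple unit-capacity series-parallel graph with at most $n$ nodes, at most $k$ sinks and independent demands, on which every scheme, even a demand-dependent one, has ratio*
$$\Omega\left(\sqrt{\log n}+\frac{\log k}{\log(2+\log k/\sqrt{\log n})}\right)$$
*with probability greater than $1/n$.*

*Proof.* Fix an integer $b\ge2$. A *block* of height 0 is an edge. A *branch* of height $i$ consists of two blocks of height $i-1$ in series, joined at its midpoint. A block of height $i$ consists of $b$ such branches in parallel. Let $G$ be a block of height $h\ge1$. It has $m=(2b)^h$ edges, at most $m$ nodes and at most $m$ branches.

Each branch is independently *active* with probability $p$. The midpoint of an active branch of height $i$ sends $b^{i-1}$ units to a sink, specified below, that is not interior to the branch. Inactive branches send nothing.

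This flow must travel distance at least $2^{i-1}$ inside the branch, which has $2(2b)^{i-1}$ edges. Its average load on these edges is at least $1/2$. The branches of each height partition $E$. So, for any scheme, some edge receives load at least $h/2$ when the $h$ branches containing it are active. Call these branches the *chain*. It remains to show that, with probability greater than $1/n$, the chain is active and $\mathrm C_{\rm opt}\le2$.

Put $x=\log k/\sqrt{\log n}$.

**Case $x<4$.** Take $b=2$, $h=\lfloor\frac12\sqrt{\log n}\rfloor$ and $p=1/m$. The only sink is the left end of $G$. With probability at least $p^h(1-p)^m\ge n^{-1/2}/4$, exactly the chain is active. Each demand alone can be routed with congestion 1. Since the demands are distinct powers of two, the total demand in any set is at most twice the largest one in it. The max-flow min-cut theorem gives $\mathrm C_{\rm opt}\le2$.

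**Case $x\ge4$.** The sink of each branch is its own left end. Take
$$b=\lceil x^2\rceil,\qquad h=\left\lfloor\frac{\log k}{200\log(2b)}\right\rfloor,\qquad p=n^{-1/(2h)}.$$
Then $m\le k$, and $h$ has the order claimed in the theorem. With $y=\log n/\log k\ge1$,
$$\log(1/p)\ge200y\log x\ge200\log(xy)=100\log\log n.$$

Within a block, its own $b$ branches have *depth* 1, the branches one height lower have depth 2, and so on. Let $w\ge1$ be least with $b^{w-1}\ge h$. At any depth $t\le w$, a block has at most $(2b)^w\le h^2b^4\le p^{-1/2}$ branches.

Condition on the chain being active, an event of probability $n^{-1/2}$. If more than $b/8$ branches at a given depth $t\le w$ of a given block are active, at least $b/16$ of them are outside the chain. This has probability at most $p^{b/32}\le k^{-3}$. There are at most $mh\le k^2$ choices of block and depth. So with conditional probability at least $1/2$, it happens nowhere. Assume this.

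Delete the active branches inside a block of height $i$, and write its remaining end-to-end flow capacity as $b^i(1-F)$. The loss $F$ is an average over the block's $b$ branches. An active branch contributes 1, and an inactive branch contributes the larger loss of its two blocks.

Let $F_1$ be the fraction of active branches at depth 1. For $t>1$, let $F_t$ be the average, over the $b$ branches, of the larger value of $F_{t-1}$ in their two blocks. All these quantities are zero at height 0. Induction gives $F\le\sum_tF_t$. It also shows that $F_t$ is at most $b^{-t}$ times the number of active branches at depth $t$.

Thus $F_t\le b^{1-t}/8$ for $t\le w$ in every block. The recursion then gives $F_t\le b^{1-w}/8\le1/(8h)$ for $t>w$. Hence $F\le1/2$ in every block.

Each active midpoint can now route through its left block with congestion 2, avoiding the active branches inside that block. Different midpoints use disjoint edges. So, with probability at least $n^{-1/2}/2$, the chain is active and $\mathrm C_{\rm opt}\le2$. $\square$

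## 6 Open problems

For $\log k\gg\sqrt{\log n}$, a gap of $O(\log(\log k/\sqrt{\log n}))$ remains between Theorems 2.1 and 5.1. In particular, we do not know whether schemes that are not demand-dependent can achieve $O(\log n/\log\log n)$ when every node is a sink.

Our proof uses fixed point theorems, and it would be useful to have a polynomial-time construction. It is also natural to ask whether $U$ can be replaced by $n$ for arbitrary capacities.

## A Appendix

This appendix gives the standard analysis of [2, 5, 9] in the form used in Section 4.

Fix positive lengths and a nonempty set $N\subseteq V$. Choose a uniformly random order of $N$ and an independent uniform $\beta\in[1,2)$. For $t\in\mathbb Z$ and a point $x$, let $\pi_t(x)$ be the first center in the order within distance $\beta2^t$ of $x$. If there is none, $\pi_t(x)$ takes the special value "undefined".

Two nodes belong to the same *level-$t$ cluster* if their values of $\pi_{t'}$ agree for all $t'\ge t$. If $\pi_t$ is defined on a level-$t$ cluster, its *hop* is a fixed shortest path from its value of $\pi_t$ to its value of $\pi_{t+1}$. The hop has length at most $6\cdot2^t$. The hops of a node are those of its clusters. For $v\in N$ and all sufficiently low $t$, we have $\pi_t(v)=v$.

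**LEMMA A.1.** *Put $\phi=1+\ln|N|$. All balls below are closed.*

*(a) For every point $x$ and $\rho>0$,*
$$\sum_t2^t\Pr[\pi_t\text{ is not constant on }B(x,\rho)]\le2\rho\phi.$$

*(b) For every point $x$ and $0<\eta\le1/2$,*
$$\sum_t\Pr[\pi_t\text{ is not constant on }B(x,\eta2^t)]\le6\eta\phi.$$

*(c) With $X$ ranging over the level-$t$ clusters,*
$$\mathbf E\sum_t2^t\sum_X\mathrm{cut}(X)\le4\phi\,\mathrm{vol}(\ell).$$

*(d) Suppose that $Q\subseteq N$. For some pairs $(v,q)$, let a level $t_0$ be given such that $\pi_{t_0}(v)$ is defined and $v,q$ lie in different clusters on all lower levels. These pairs can be routed from $\pi_{t_0}(v)$ to $q$ so that, for every $D$ with $\mathrm C_{\rm opt}(D)\le1$, their total load is at most $u$. The vector $u$ depends only on the hierarchy, and $\mathbf E[\ell\cdot u]\le24\phi\,\mathrm{vol}(\ell)$.*

*Proof.* Number the centers so that their distances from $x$ are $x_1\le x_2\le\cdots$. Suppose that $\pi_t$ is not constant on $B(x,\rho)$. Let $a$ be the first center in the random order with $x_a\le\beta2^t+\rho$. Then $x_a>\beta2^t-\rho$, since otherwise $a$ would capture the whole ball. Also, $a$ precedes centers $1,\dots,a-1$. The probability in question is therefore at most
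$$\sum_a\frac1a\Pr\big[|\beta2^t-x_a|\le\rho\big].$$

For an interval $I$, we have $\sum_t2^t\Pr[\beta2^t\in I]\le|I|$. This proves (a). If $\rho=\eta2^t$, each probability in the display is at most $2\eta$. For fixed $a$, it is nonzero for at most three values of $t$. This proves (b).

An edge leaves two level-$t$ clusters if its ends differ under some $\pi_{t'}$ with $t'\ge t$, and otherwise it leaves none. Apply (a) at its midpoint with $\rho=\ell(e)/2$, and use $\sum_{t\le t'}2^t=2^{t'+1}$. This proves (c).

For (d), follow the hops of $v$ from level $t_0$ up to the first level at which $v$ and $q$ share a cluster. Then follow the hops of $q$ down to $q$. Every hop used belongs to a cluster $X$ that separates $v$ from $q$. The total demand separated by $X$ is at most $\mathrm{cut}(X)$. Define $u$ by placing $\mathrm{cut}(X)$ on the hop of each cluster $X$, and apply (c). $\square$
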